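\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\id}{\mathrm{id}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On factoring piecewise affine homeomorphisms into two-piece mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise affine function $F:\R^n\to\R^n$ with finitely many pieces is a homeomorphism precisely if it is coherently oriented of degree $\pm1$. We determine when such a homeomorphism is \emph{tame}, that is, a finite composition of homeomorphisms with at most two affine pieces. The only obstructions are finitely many elements of the smooth mapping class group of the $4$-sphere, one for each cone of codimension five of the homogenization of $F$. Hence all piecewise affine homeomorphisms are tame for $n\le3$. By a recent preprint of Kang, Park and Taniguchi that group is nontrivial, and this yields non-tame ones for every $n\ge4$. We also characterize the compositions of piecewise affine homeomorphisms with nonsingular Clarke Jacobians, and show that every piecewise affine homeomorphism of $\R^n$ is the restriction of a tame homeomorphism of $\R^{n+1}$.
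\end{abstract}

\section{Introduction}

Our terminology follows \cite{Scholtes}. A continuous function on $\R^n$ is \emph{piecewise affine} if at each point it agrees with one of finitely many affine \emph{selection functions}. A \emph{subdivision for} $F$ is a finite polyhedral complex with union $\R^n$, whose cells contain no lines, such that $F$ is affine on every cell. A piecewise affine $F:\R^n\to\R^n$ is \emph{coherently oriented} if its Jacobian determinants on the $n$-cells are all positive or all negative. Radons \cite{Radons} reads off the mapping degree from the unbounded cells, and obtains that $F$ is a homeomorphism exactly if it is coherently oriented of degree $\pm1$.

This criterion recognizes the invertible maps, as the determinant does for matrices. Linear algebra also tells us how to \emph{build} all invertible matrices, namely from elementary ones. We ask for the piecewise affine counterpart. The simplest nonlinear homeomorphisms have two selection functions, like the leaky rectifiers
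\[
B_c(x)=\bigl(x_1,\dots,x_{n-1},\ \min(x_n,0)+c\max(x_n,0)\bigr),\qquad c>0 .
\]
Borrowing terms from the theory of polynomial automorphisms, we call a piecewise affine homeomorphism \emph{tame} if it is a finite composition of homeomorphisms with at most two selection functions, and \emph{wild} otherwise. On the line everything is tame, as the break points can be removed one at a time.

The tame maps form the group generated by the affine bijections and the $B_c$. If $F$ is tame, the system $F(x)=y$ can therefore be solved for all $y$ by one fixed sequence of affine steps and sign tests, without auxiliary variables. Equivalently, $F$ is computed exactly by a neural network of width $n$ whose activations are leaky rectifiers with freely chosen positive slopes.

The answer turns out to be governed by the abelian group
\[
\Gamma=\pi_0\Diff^+(S^4).
\]
To every cell of codimension five of a subdivision for $F$ we attach an element of $\Gamma$, and we denote this collection by $\omega(F)$. The homogenization $\hat F:\R^{n+1}\to\R^{n+1}$, defined in \eqref{eq:hat}, records the behavior of $F$ at infinity as well. For an orientation preserving piecewise affine homeomorphism $F$ of $\R^n$ we prove:
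\begin{enumerate}
\item $F$ is tame if and only if $\omega(\hat F)=0$ (Theorem \ref{thm:main}). The condition is void for $n\le 3$.
\item $F$ is a finite composition of piecewise affine homeomorphisms that satisfy the hypothesis of Clarke's inverse function theorem \cite{Clarke} everywhere if and only if $\omega(F)=0$ (Theorem \ref{thm:clarke}). The condition is void for $n\le4$.
\item There is always a tame homeomorphism $T$ of $\R^{n+1}$ with $T(x,0)=(F(x),0)$ (Theorem \ref{thm:extend}).
\end{enumerate}
Every element of $\Gamma$ occurs as an obstruction. Kang, Park and Taniguchi prove in a recent preprint \cite[Thm.~1.1]{KPT} that $\Gamma\ne0$; this had also been announced by Gabai, Gay and Hartman \cite{GGH}. Given their result, which we use for nothing else, both dimension bounds are sharp. The least width at which networks of the above kind compute all piecewise affine homeomorphisms of $\R^n$ is then $n$ for $n\le3$ and $n+1$ for $n\ge4$.

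Earlier results on such networks and on coupling flows concern approximation on compact sets \cite{LDJC,Teshima}, which does not detect the obstruction. The closest work is on deformations of homeomorphisms that stay affine on the cells of a fixed triangulation. The planar case is treated in \cite{Cairns,BCH} and dimension three in \cite{Starbird}, so our Corollary \ref{cor:compact} is essentially known for $n\le3$. Kuiper \cite{Kuiper} related such deformations to smoothing theory. Smoothing a homeomorphism skeleton by skeleton, with a cycle as the obstruction at each stage, is an idea of Munkres \cite{Munkres60}. His coefficients are diffeomorphisms of spheres up to pseudo-isotopy, and vanish in codimension five. We need them up to isotopy. We also show that the obstructions of higher codimension, which come from exotic spheres, can be absorbed by tame factors.

Section \ref{sec:basics} collects what we need from the literature. Section \ref{sec:elem} turns factorization into a deformation problem, and Section \ref{sec:obs} constructs $\omega$. The three statements above are proved in Section \ref{sec:main}.

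\section{Degree and Smoothing Basics}\label{sec:basics}

After composing with a reflection we may assume that our homeomorphisms preserve orientation. Let $\cH_n$ be the group of orientation preserving piecewise affine homeomorphisms of $\R^n$. A map is \emph{conical} if it is positively homogeneous. The \emph{support} of a homeomorphism is the closure of the set of points that it moves. The conical and the compactly supported elements of $\cH_n$ form subgroups $\cH_n^0$ and $\cH_n^c$. We write $\|f\|$ for the Lipschitz constant of $f$.

A \emph{linear isotopy} is a continuous path in $\cH_n$ that lies in a finite-dimensional space of piecewise affine maps. Its members thus have a common subdivision. We write $F\simeq G$ if $F$ and $G$ are joined by one. A continuous path of coherently oriented maps in such a space is a proper homotopy, so its degree is constant. By \cite[Lem.~3.1, Cor.~3.9]{Radons} it is a linear isotopy as soon as one member lies in $\cH_n$. We use this fact throughout: \emph{to construct an isotopy it suffices to control determinants.}

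Let $f$ be conical, or equal to the identity outside a compact set. Call $f$ \emph{approximable} if it is a $\|\cdot\|$-limit of piecewise affine maps of the same kind. Maps that are smooth on the simplices of a triangulation are approximable by secant maps \cite[\S9]{Munkres66}; in the conical case one triangulates the boundary of a cube. A compactly supported $f$ that is smooth off $0$ and agrees near $0$ with a conical map $d$ is approximable too, by maps fixing $0$. Indeed, write $f=\psi d+w$ with a smooth cutoff $\psi$ and a smooth $w$, approximate $d$, and then take a secant map.

\begin{lemma}\label{lem:approx}
Let $f_t$, $t\in[0,1]$, be a $\|\cdot\|$-continuous path of approximable maps of one of the two kinds, with $\det Df_t\ge c>0$ almost everywhere. If $f_0$ and $f_1$ lie in $\cH^0_n$, respectively $\cH_n^c$, then $f_0\simeq f_1$ within that group.
\end{lemma}
\begin{proof}
Sample the path finely, replace the intermediate samples by close piecewise affine approximations, and join them by segments. All determinants stay positive.
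\end{proof}

Let $\partial f(x)$ be the Clarke Jacobian of a Lipschitz map \cite{Clarke}. For piecewise affine $f$ it is the convex hull of the linear parts on the $n$-cells containing $x$. We call $f$ \emph{regular at} $x$ if $\partial f(x)\subset\GL^+_n$, and \emph{regular} if this holds everywhere. The linear parts on two adjacent $n$-cells differ by a matrix of rank at most one, so the determinant is affine on the segment between them. Hence every $F\in\cH_n$ is regular outside the $(n-2)$-skeleton. If $g\in\cH^0_n$ is regular at $0$, then the segment from $g$ to any of its linear parts is a linear isotopy of regular maps.

Let $\kappa$ be a smooth radial probability density supported in the unit ball. Let $\rho\ge0$ be Lipschitz, and smooth where it is positive. Put
\begin{equation}\label{eq:M}
M_\delta f(x)=\int f\bigl(x+\delta\rho(x)v\bigr)\,\kappa(v)\,dv .
\end{equation}
The operator $M_\delta$ is linear and bounded, and it fixes affine maps. Where $\rho(x)>0$, the map $M_\delta f$ is smooth, and its derivative is within $\delta\|\rho\|\|f\|$ of the closed convex hull of the derivatives of $f$ on the ball $B(x,\delta\rho(x))$. Recall that $\partial f$ is upper semicontinuous. So if $f$ is regular on a compact subset of $\{\rho>0\}$, then for all small $\delta$ the segment from $f$ to $M_\delta f$ consists of maps that are regular there. The same bound on $\delta$ serves a neighborhood of $f$.

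For $m\ge2$ let $\cL_m$ be the set of approximable conical maps of $\R^m$ that are regular off $0$ and have degree one. (The degree is defined, since $g(y)\in\partial g(y)y$ is nonzero for $y\ne0$.) It is open in the space of approximable conical maps. Its elements that are smooth off $0$ form a group $\cD_m$, which is weakly equivalent to $\Diff^+(S^{m-1})$. We put $\Pi_m=\pi_0\cD_m$, so that $\Gamma=\Pi_5$.

\begin{lemma}\label{lem:L}
The inclusion $\cD_m\subset\cL_m$ is a weak homotopy equivalence. A map from a cube to $\cL_m$ whose boundary values lie in a finite-dimensional space of piecewise affine maps can be deformed, relative to the boundary, into such a space.
\end{lemma}
\begin{proof}
Take $\rho(y)=|y|$. For small $\delta$ the segments from $g$ to $M_\delta g$ deform a given compact subset of $\cL_m$ into $\cD_m$, and its points in $\cD_m$ stay in $\cD_m$. The second claim follows by a partition of unity, since $\cL_m$ is open and the piecewise affine maps are dense.
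\end{proof}

Each $g\in\cL_m$ thus has a class $[g]\in\Pi_m$. It does not change if $g$ is composed on either side with an element of $\GL_m^+$.

For a map $F$ of $\R^n$ that is piecewise affine or compactly supported, let $F_\infty(x)=\lim_{t\downarrow0}tF(x/t)$ and
\begin{equation}\label{eq:hat}
\hat F(x,t)=\begin{cases}(tF(x/t),\,t),&t>0,\\ (F_\infty(x),\,t),&t\le0.\end{cases}
\end{equation}
Then $F\mapsto\hat F$ is a homomorphism $\cH_n\to\cH^0_{n+1}$. It is affine in $F$, so it preserves linear isotopies. If $F$ is approximable, compactly supported and regular, then $\hat F\in\cL_{n+1}$.

We need the following results from differential topology. A \emph{pseudo-isotopy} of a sphere $S$ is a diffeomorphism of $S\times[0,1]$ that is the identity on $S\times\{1\}$. We may take pseudo-isotopies to be products near both ends.
\begin{enumerate}
\item[(T1)] The group $\Pi_m$ is abelian, and $h\mapsto[\hat h]$ is an isomorphism $\pi_0\Diff_c(\R^{m-1})\to\Pi_m$, where $\Diff_c$ denotes compact support. This is the standard splitting $\Diff^+(S^{d})\simeq \mathrm{SO}(d+1)\times\Diff_c(\R^d)$.
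\item[(T2)] For $m\le4$ the inclusion $\GL_m^+\subset\cD_m$ is a weak homotopy equivalence \cite{Smale59,Hatcher}.
\item[(T3)] For $m\ge6$ the space of pseudo-isotopies of $S^{m-1}$ is connected \cite{Cerf}. Consequently, gluing two discs identifies $\Pi_m$ with the group of oriented homotopy $m$-spheres under connected sum \cite{Cerf,Smale62}. In particular, conjugation by a reflection acts on $\Pi_m$ as $-1$, and $\Pi_6=0$ by \cite{KM}.
\item[(T4)] Every orientation preserving diffeomorphism of $S^4$ is the restriction of a pseudo-isotopy to $S^4\times\{0\}$ \cite{KM,Smale62}.
\end{enumerate}
By (T1) and secant approximation, every element of $\Pi_m$ equals $[\hat g]$ for a regular $g\in\cH^c_{m-1}$ supported in a prescribed nonempty open set.

\section{Elementary factors}\label{sec:elem}

Up to affine bijections, a homeomorphism with two selection functions has the form $x\mapsto x+\max(x_n,0)v$ with $v_n>-1$. If $v_n\ne0$ it is linearly conjugate to $B_{1+v_n}$. If $v_n=0$, composing it with $B_2$ leads to the previous case. So the tame maps are indeed the group generated by the affine bijections and the $B_c$.

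Call an element of $\cH_n$ \emph{elementary} if it has the form $x\mapsto x+\phi(x)e$ with $e\in\R^n$ and a scalar piecewise affine $\phi$. Elementary maps are regular, because $\det(I+ea^{\mathsf T})$ is affine in $a$.

\begin{lemma}\label{lem:elem}
Every elementary map is tame.
\end{lemma}
\begin{proof}
Use coordinates $(x,y)\in\R^{n-1}\times\R$ in which $e$ is vertical.

We first treat the shears $(x,y)\mapsto(x,y+\phi(x))$. The piecewise affine $\phi$ with a tame shear form a vector space $W$. It contains the affine functions and $\max(0,x_1)$. If $\phi\in W$ and $T$ is a tame map of $\R^{n-1}$, conjugation by $T\times\id$ shows that $\phi\circ T\in W$. Repeated use of the two-piece homeomorphism $(u,v)\mapsto(\max(u,v),u-v)$ gives a tame $T$ with first component $\max(x_1,\dots,x_j)$. Hence $\max(0,x_1,\dots,x_j)\in W$. So $W$ contains every maximum of affine functions $\ell_i$ whose gradients are affinely independent.

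The remaining maxima reduce to these as in \cite{WangSun}. If the gradients are affinely dependent, there are disjoint nonempty index sets $I,J$ such that a convex combination of the $\ell_i$, $i\in I$, exceeds one of the $\ell_j$, $j\in J$, by a nonnegative constant. Then $\mu=\max_{i\notin J}\ell_i\ge\min_{j\in J}\ell_j$, and so
\[
\mu=\min_{j\in J}\max(\mu,\ell_j)=\sum_{\emptyset\ne S\subset J}(-1)^{|S|+1}\max\Bigl(\mu,\max_{j\in S}\ell_j\Bigr).
\]
The term $S=J$ is the full maximum, and all other maxima here have fewer entries. By induction all maxima lie in $W$. Every piecewise affine function is a difference of two of them, so all shears are tame.

Conjugating $B_c$ by a shear gives a tame map $B_{\psi,c}$ for every piecewise affine $\psi$. It fixes the points below the graph of $\psi$ and multiplies vertical distances above the graph by $c$.

Now let $F(x,y)=(x,h(x,y))$ be elementary. By continuity the slope $\partial_yh>0$ does not jump across vertical hyperplanes. It is therefore constant on the chambers of a finite arrangement of nonvertical hyperplanes. List the chambers as $Q_0,\dots,Q_N$ so that the number of hyperplanes below them does not decrease, and let $s_j$ be the slope on $Q_j$.

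For $1\le j\le N$ the closure of $Q_0\cup\dots\cup Q_{j-1}$ is the region below the graph of a piecewise affine function $\psi_j$. To see this, let $l_1(x)\le\dots\le l_r(x)$ be the sorted heights of the hyperplanes over $x$. For $0<i<r$ the chambers with $i$ hyperplanes below them are the regions between $l_i$ and $l_{i+1}$ over the components of $\{l_i<l_{i+1}\}$. So $\psi_1=l_1$, and each further $\psi_j$ equals some $l_{i+1}$ on some of these components and $l_i$ elsewhere.

As $\psi_1\le\dots\le\psi_N$, the tame map
\[
B=B_{\psi_1,s_1/s_0}\circ\dots\circ B_{\psi_N,s_N/s_{N-1}}
\]
has vertical slope $s_j/s_0$ on $Q_j$. Thus $h$ differs from $s_0$ times the last component of $B$ by a function of $x$. So $F$ is $B$ followed by a scaling and a shear.
\end{proof}

\begin{proposition}\label{prop:iso}
For $F,G\in\cH_n$ the following are equivalent.
\begin{enumerate}
\item $F\simeq G$.
\item $GF^{-1}$ is a product of elementary maps.
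\item $GF^{-1}$ is tame.
\end{enumerate}
The first two statements are also equivalent within $\cH_n^0$ and within $\cH_n^c$.
\end{proposition}
\begin{proof}
Let $F_t$ join $F$ to $G$. The differences $F_t-F$ lie in a space $V$ spanned by finitely many maps $\phi e$. In the two subgroups we can take the $\phi$ conical, respectively zero outside a compact set. The $w\in V$ for which $F+w$ has positive determinants form an open set. So $F$ and $G$ are also joined by a polygonal linear isotopy whose edges are multiples of the spanning maps. An edge from $F'$ to $F'+\phi e$ contributes the elementary factor $\id+(\phi\circ F'^{-1})e$. Conversely, $(\id+t\phi e)\circ F'$, $t\in[0,1]$, is a linear isotopy whenever $\id+\phi e$ is elementary. This proves $1\Leftrightarrow2$ in all three groups.

Lemma \ref{lem:elem} gives $2\Rightarrow3$. Finally, an orientation preserving tame map is a product of affine conjugates of the $B_c$ and one orientation preserving affine map. The former are elementary and the latter is linearly isotopic to $\id$. Hence $3\Rightarrow2$.
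\end{proof}

\begin{remark}
The segment to the identity shows that the following piecewise affine maps are tame: strongly monotone maps, maps $\id+G$ with $\|G\|<1$, and bijective maps of the form $x\mapsto x-A|x|$. In the last case one uses that $\det(I-AD)$ is affine in each entry of the diagonal matrix $D$. Admitting these maps and their inverses as factors therefore produces nothing new.
\end{remark}

\section{The obstruction}\label{sec:obs}

Let $\sigma$ be an oriented $k$-cell of a subdivision for $F\in\cH_n$, and let $m=n-k$. Choose positively oriented Euclidean coordinates $(x,y)\in\R^k\times\R^m$ such that $\sigma\subset\{y=0\}$ and $x$ gives the orientation of $\sigma$. The function
\[
\lambda_\sigma(x)=\min\bigl(1,\dist(x,\R^k\setminus\sigma)\bigr)
\]
is piecewise affine, and it equals $1$ if $k=0$. When a conical construction is required, the subdivision will be a fan, $k$ will be positive, and we omit the minimum with $1$.

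The \emph{lens} of $\sigma$ is the open set $\{|y|<\eta_0\lambda_\sigma(x)\}$. By Hoffman's error bound \cite{Hoffman} there is $c>0$ with $\dist((x,0),\tau)\ge c\lambda_\sigma(x)$ for all cells $\tau\not\supset\sigma$. So for small $\eta_0$ the lens meets only cells that contain $\sigma$, and the lenses of distinct $k$-cells are disjoint. On the lens,
\begin{equation}\label{eq:normal}
F(x,y)=Q\bigl(x+a(y),\,g(y)\bigr),
\end{equation}
where $Q$ is affine and orientation preserving, $a$ is conical, and $g\in\cH_m^0$. We call $F_\sigma=g$ the \emph{transversal cone} of $F$ along $\sigma$. It is unique up to $\GL_m^+$ on both sides. Reversing the orientation of $\sigma$ conjugates it by a reflection. The map $F$ is regular at $(x,y)$ exactly if $F_\sigma$ is regular at $y$. Along a linear isotopy we choose $Q$ continuously.

Conversely, for $g\in\cH^c_m$ and small $\eta>0$ define $S_\sigma g\in\cH_n$ by
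\begin{equation}\label{eq:S}
S_\sigma g(x,y)=\bigl(x,\lambda\, g(y/\lambda)\bigr),\qquad\lambda=\eta\lambda_\sigma(x),
\end{equation}
and as the identity where $\lambda=0$. Its support lies in the union of the lens and the relative boundary $\partial\sigma$. Its linear parts are block triangular, so for $\lambda>0$ it is regular at $(x,y)$ whenever $g$ is regular at $y/\lambda$. Moreover, $S_\sigma$ takes linear isotopies in $\cH^c_m$ to linear isotopies.

\begin{lemma}[Removing a stratum]\label{lem:remove}
Let $F_t$ be a linear isotopy whose members are regular outside the $k$-skeleton of a common subdivision, where $m=n-k\ge2$. Suppose that for each $k$-cell $\sigma$ there is a continuous family $g_{t,s}\in\cL_m$, $(t,s)\in[0,1]^2$, in a finite-dimensional space of piecewise affine maps, such that $g_{t,0}=(F_t)_\sigma$ and $g_{t,1}$ is regular at $0$.

Then there is a continuous family $F_{t,s}\in\cH_n$ in a finite-dimensional space such that $F_{t,0}=F_t$ and $F_{t,1}$ is regular outside the $(k-1)$-skeleton. For each $t$, the map $F_t$ is changed only in the lenses of those $\sigma$ for which $g_{t,s}$ depends on $s$. If the $F_t$ are conical, the subdivision is a fan and $k\ge1$, the $F_{t,s}$ can be taken conical.
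\end{lemma}
\begin{proof}
The lenses are disjoint, so we consider a single $\sigma$. Let $V$ be the span of the $g_{t,s}$. Choose $\varepsilon>0$ such that the sets $\partial g_{t,s}(y)$, $y\ne0$, and $\partial g_{t,1}(0)$ all have distance at least $2\varepsilon$ from the singular matrices.

Cutting off a basis of $V$ gives a linear operator $d\mapsto d^\flat$ on $V$ such that $d^\flat$ is piecewise affine, equals $d$ on a fixed ball around $0$, and vanishes outside a larger one. There is $C$ with $\|d^\flat\|\le C\|d\|$. Take $N$ so large that the differences $e_{t,i}=g_{t,i/N}-g_{t,(i-1)/N}$ satisfy $C\|e_{t,i}\|<\varepsilon$. Put
\[
d_{t,j/N}(y)=\sum_{i\le j}r_i\,e_{t,i}^\flat(y/r_i),
\]
and define $d_{t,s}$ by linear interpolation in $s$. Here $r_1>r_2>\dots>0$ decrease so fast that the outer ball of each summand lies in the interior of the inner balls of all earlier ones. Near any point, $g_{t,0}+d_{t,s}$ is then the sum of some $g_{t,i/N}$ and a map with Lipschitz constant below $\varepsilon$. For $s=1$ it equals $g_{t,1}$ near $0$. So $\partial(g_{t,0}+d_{t,s})(w)$ lies in $\GL_m^+$, at distance at least $\varepsilon$ from the singular matrices, whenever $w\ne0$ or $s=1$.

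With $\lambda=\eta\lambda_\sigma(x)$, replace \eqref{eq:normal} on the lens by
\[
F_{t,s}(x,y)=Q_t\bigl(x+a_t(y),\ g_{t,0}(y)+\lambda\, d_{t,s}(y/\lambda)\bigr).
\]
For small $\eta$ the new term extends by zero to a piecewise affine map of $\R^n$, which vanishes near every point outside the lens and $\partial\sigma$. On a piece where $d_{t,s}(w)=Bw+b$, the term equals $By+\lambda b$. Hence the matrices in $\partial(Q_t^{-1}F_{t,s})(x,y)$ have the form
\[
\begin{pmatrix}I&O(1)\\O(\eta)&J\end{pmatrix},\qquad J\in\partial(g_{t,0}+d_{t,s})(y/\lambda),
\]
with bounds independent of $\eta,t,s$. For small $\eta$, the map $F_{t,s}$ is therefore regular on the lens wherever $y\ne0$ or $s=1$. In particular it is coherently oriented, and so it lies in $\cH_n$.
\end{proof}

By Lemma \ref{lem:L}, the hypothesis holds for a constant path $F$ as soon as $[F_\sigma]=0$ for all $k$-cells. Where $F_\sigma$ is already regular at $0$, we take the family constant.

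\begin{proposition}\label{prop:theta}
Let $2\le m\le5$. Every $g\in\cH_m^0$ is linearly isotopic within $\cH^0_m$ to some $g'\in\cL_m$, and to the identity if $m\le4$. For $m=5$ the formula $\theta(g)=[g']$ defines a homomorphism $\theta:\cH_5^0\to\Gamma$ that is constant along linear isotopies in $\cH_5^0$.
\end{proposition}
\begin{proof}
Apply the conical form of Lemma \ref{lem:remove} for $k=m-2,\dots,1$, refining the fan after each step. The transversal cones have dimension at most four, so their classes vanish by (T2). This gives $g'$. For $m\le4$ also $[g']=0$, and Lemma \ref{lem:L} gives $g'\simeq\id$.

Now let $F_t$ be a linear isotopy in $\cH_5^0$ with $F_0,F_1\in\cL_5$. We show that $[F_0]=[F_1]$. Suppose that all $F_t$ are regular outside the $k$-skeleton of a common fan, where $1\le k\le3$; this holds for $k=3$. For a $k$-cone $\sigma$, the path $g_t=(F_t)_\sigma$ lies in $\cL_{5-k}$, and its ends are regular at $0$. Join $g_0$ and $g_1$ by segments to linear parts $A_0$ and $A_1$. By (T2) and Lemma \ref{lem:L}, the resulting path from $A_0$ to $A_1$ can be deformed into $\GL^+_{5-k}$ with fixed ends. So $g_t$ is homotopic, with fixed ends and within a finite-dimensional space of piecewise affine maps, to a path of maps that are regular at $0$. Lemma \ref{lem:remove} gives a new path from $F_0$ to $F_1$ that is regular outside the $(k-1)$-skeleton. After three steps the path lies in $\cL_5$. Thus $\theta$ is well defined and invariant under linear isotopy.

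By the first paragraph and Proposition \ref{prop:iso}, every element of $\cH_5^0$ is a product $g_r\cdots g_1$ of piecewise affine $g_i\in\cL_5$. It remains to show that $\theta(g_r\cdots g_1)=\sum[g_i]$. Let $h_i=M_\delta g_i\in\cD_5$, and run through the paths
\[
h_r\circ\dots\circ h_{i+1}\circ\bigl((1-s)g_i+sh_i\bigr)\circ g_{i-1}\circ\dots\circ g_1,\qquad i=r,\dots,1 .
\]
Away from $0$ these maps are smooth on the cones of a fixed fan, and their determinants have a positive lower bound. They depend $\|\cdot\|$-continuously on $s$, because the outer factors are smooth off $0$. By Lemma \ref{lem:approx}, $g_r\cdots g_1$ is linearly isotopic to a close piecewise affine approximation of $h_r\cdots h_1$. That approximation lies in $\cL_5$ and has class $\sum[g_i]$.
\end{proof}

For $F\in\cH_n$ and an oriented cell $\sigma$ of codimension five in a subdivision for $F$, define
\[
\omega(F,\sigma)=\theta(F_\sigma)\in\Gamma .
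\]
Reversing the orientation applies an automorphism of $\Gamma$. We write $\omega(F)$ for the collection of these values, and $\omega(F)=0$ if all of them vanish. By the first part of the next lemma, the choice of subdivision is immaterial.

\begin{lemma}\label{lem:omega}
\begin{enumerate}
\item[(a)] Under refinement, a cell contained in an old cell of codimension five inherits its value. All other new cells have value $0$.
\item[(b)] If $F\simeq G$, then $\omega(F)=\omega(G)$.
\item[(c)] On fine enough subdivisions, $\omega(GF,\sigma)=\omega(G,F(\sigma))+\omega(F,\sigma)$.
\item[(d)] If $F$ is regular at a relative interior point of $\sigma$, then $\omega(F,\sigma)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the relative interior of $\sigma$ lies in that of an old cell of higher dimension, then in suitable coordinates $F_\sigma(s,y)=(s+a(y),g(y))$ with $g\in\cH_4^0$. We can deform $a$ to $0$ and $g$ to $\id$, which proves (a). Parts (b) and (c) follow from Proposition \ref{prop:theta}, since $(GF)_\sigma=G_{F(\sigma)}\circ F_\sigma$ in matching coordinates. In (d), the map $F_\sigma$ is regular at $0$, hence linearly isotopic to a linear map.
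\end{proof}

For $\hat F$ we use fans that contain $\{t=0\}$ as a subcomplex. Then $\omega(\hat F)$ has three parts. On the cones that meet $\{t>0\}$ it reproduces $\omega(F)$. On those that meet $\{t<0\}$ it reproduces $\omega(F_\infty)$. The remaining cones lie in $\{t=0\}$ and have dimension $n-4$; we call them \emph{horizontal}.

\section{Main result}\label{sec:main}

We show that there are no further obstructions. The first lemma explains why exotic spheres do not contribute: a linear isotopy may pass through maps with a conical singularity.

\begin{lemma}\label{lem:regular}
Let $g\in\cH^c_j$ be regular. If $j=4$, assume that $[\hat g]=0$. Then $g\simeq\id$ within $\cH_j^c$.
\end{lemma}
\begin{proof}
Use \eqref{eq:M} with $\rho=1$. For small $\delta$ the map $h=M_\delta g$ is a compactly supported local diffeomorphism, hence a diffeomorphism. The segment from $g$ to $h$ consists of regular maps, so $[\hat h]=[\hat g]$.

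For $j\le5$ this class vanishes, by (T2), (T3) or the hypothesis. By (T1), $h$ is then joined to $\id$ in $\Diff_c(\R^j)$.

For $j\ge6$, move the support of $h$ away from $0$ by conjugating with a path of translations. Then $h$ is a pseudo-isotopy of $S^{j-1}$ on a shell $r\le|x|\le R$. By (T3) it is joined to $\id$ through diffeomorphisms of the shell that are the identity near the outer sphere and conical near the inner one. Extend them conically to the inside and by the identity to the outside.

In both cases we have a path from $g$ to $\id$ to which Lemma \ref{lem:approx} applies.
\end{proof}

The next lemma is a form of the cycle property in \cite{Munkres60}.

\begin{lemma}\label{lem:cycle}
Let $m\ge6$, and let $G\in\cH^0_{m+1}$ be regular outside the rays $R_1,\dots,R_r$, which we orient outwards. Then $\sum_i[G_{R_i}]=0$ in $\Pi_m$.
\end{lemma}
\begin{proof}
Use \eqref{eq:M} with a conical $\rho$ that is positive off the rays and equals $\dist(\cdot,R_i)$ near $R_i\setminus\{0\}$. Near that set, \eqref{eq:normal} gives $M_\delta G=Q(x+\tilde a(y),\tilde g(y))$. Here $\tilde a$ and $\tilde g$ arise from $a$ and $G_{R_i}$ by \eqref{eq:M}, with $\rho=|y|$ and a marginal of $\kappa$. So for small $\delta$ we have $\tilde g\in\cD_m$ and $[\tilde g]=[G_{R_i}]$. Away from the rays $M_\delta G$ is a local diffeomorphism.

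The induced map of $S^m$ is thus a local homeomorphism, hence a homeomorphism, and it is a diffeomorphism off $r$ points. In projective charts at the $i$-th point and its image it reads $y\mapsto\tilde g(y)/(1+\tilde a(y))$. It takes a small round disc onto a smooth star-shaped disc, with a boundary map of class $[G_{R_i}]$. So regluing $r$ discs in $S^m$ by these boundary maps gives the standard sphere. The reglued manifold is the connected sum of the $r$ corresponding homotopy spheres, and the claim follows from (T3).
\end{proof}

\begin{proposition}\label{prop:reg}
If $F\in\cH_n$ and $\omega(F)=0$, then $F$ is linearly isotopic to a regular map. If $F\in\cH_n^c$, the isotopy can be chosen within $\cH_n^c$.
\end{proposition}
\begin{proof}
We descend from $k=n-2$ to $k=0$. Suppose that $F$ is regular outside the $k$-skeleton, and put $m=n-k$ and $c(\sigma)=[F_\sigma]\in\Pi_m$ for each $k$-cell $\sigma$. If $c=0$, Lemma \ref{lem:remove} completes the step and preserves compact support. For $m\le4$ and $m=6$ we have $\Pi_m=0$. For $m=5$ we have $c=\omega(F)$, which is still zero by Lemma \ref{lem:omega}(b). So let $m\ge7$. We will cancel $c$ by a linear isotopy.

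By (T3), $c$ is a cellular $k$-chain with coefficients in $\Pi_m$. Lemma \ref{lem:cycle}, applied to $F_\tau$ for each $(k-1)$-cell $\tau$, shows that it is a cycle. The chain complex of all cells, bounded or not, computes $H_*(S^n,\infty;\Pi_m)$, which vanishes in degrees below $n$. Hence $c=\partial b$ for a $(k+1)$-chain $b$.

If $F\in\cH^c_n$, we choose the subdivision so that a large cube around the support is a subcomplex. Then $c$ lies in the cube. For $k=0$ its coefficients sum to zero, by Lemma \ref{lem:cycle} applied to $\hat F$. So $b$ can be chosen in the cube.

For each $(k+1)$-cell $\Delta$ with $b(\Delta)\ne0$ pick an $n$-cell $P\supset\Delta$. Let $g\in\cH^c_{m-1}$ be regular and supported in the open cone of normal vectors of $\Delta$ that point into the interior of $P$. Put $u_\Delta=S_\Delta g$. Off $\partial\Delta$, this map is regular and its support lies in the interior of $P$.

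Near the relative interior of a facet $\sigma$ of $\Delta$, the function $\lambda_\Delta$ is the inner normal coordinate. By \eqref{eq:S}, $(u_\Delta)_\sigma$ is therefore linearly conjugate to $\hat g$. By (T3) its class is $\epsilon\,[\Delta:\sigma]\,[\hat g]$, where $[\Delta:\sigma]$ is the incidence number and the sign $\epsilon$ depends only on $k$ and $m$. We choose $g$ with $\epsilon[\hat g]=-b(\Delta)$. Let $U$ be the product of the $u_\Delta$.

Since $m-1\ge6$, Lemma \ref{lem:regular} gives $u_\Delta\simeq\id$. Since $F$ is affine on $P$, the map $Fu_\Delta F^{-1}$ is an \emph{affine} conjugate of $u_\Delta$, so it is linearly isotopic to $\id$ too. By Proposition \ref{prop:iso} we get $FU\simeq F$, within $\cH_n^c$ in the compactly supported case.

Off the $k$-skeleton the supports of the $u_\Delta$ are disjoint and lie in interiors of $n$-cells, so $FU$ is regular there. Along a $k$-cell $\sigma$ we have $(FU)_\sigma=F_\sigma\circ\prod_{\Delta\supset\sigma}(u_\Delta)_\sigma$. Apart from $0$, the supports of the $(u_\Delta)_\sigma$ are disjoint, and each lies in an open cone on which $F_\sigma$ is linear. The operator $M_\delta$ with $\rho=|y|$ is local, fixes linear maps, and commutes with composition by linear maps on the left. For small $\delta$, the smoothing of this composition is therefore the composition of the smoothings. Thus
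\[
[(FU)_\sigma]=c(\sigma)-(\partial b)(\sigma)=0 .
\]
Refine to a subdivision for $FU$. Along the $k$-cells that are not in the old $k$-skeleton, $FU$ is regular. So Lemma \ref{lem:remove} completes the step.
\end{proof}

\begin{corollary}\label{cor:compact}
If $F\in\cH_n^c$ and $\omega(\hat F)=0$, then $F\simeq\id$ within $\cH_n^c$.
\end{corollary}
\begin{proof}
Proposition \ref{prop:reg} deforms $F$ to a regular $g\in\cH^c_n$. If $n=4$, then $[\hat g]=\theta(\hat F)=0$. Now apply Lemma \ref{lem:regular}.
\end{proof}

It remains to deal with the unbounded cells.

\begin{theorem}\label{thm:main}
Let $F$ be an orientation preserving piecewise affine homeomorphism of $\R^n$. The following are equivalent.
\begin{enumerate}
\item $F$ is tame.
\item $F$ is linearly isotopic to the identity.
\item $\omega(\hat F)=0$.
\end{enumerate}
More generally, $F,G\in\cH_n$ are linearly isotopic if and only if $\omega(\hat F)=\omega(\hat G)$.
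\end{theorem}
\begin{proof}
Proposition \ref{prop:iso} gives $1\Leftrightarrow2$, and Lemma \ref{lem:omega}(b) gives $2\Rightarrow3$. The last assertion follows from Lemma \ref{lem:omega}(c) and the equivalence for $GF^{-1}$. So assume $\omega(\hat F)=0$. We may compose $F$ on the left with tame elements of $\cH_n$, since this does not change $\omega(\hat F)$.

We have $\omega(F_\infty)=0$, so $F_\infty$ is linearly isotopic to a regular map by Proposition \ref{prop:reg}. Take directional derivatives at $0$ along this isotopy. They form a linear isotopy from $F_\infty$ to a conical map that is regular at $0$, and that map is linearly isotopic to $\id$. Thus $F_\infty$ is tame. Replacing $F$ by $F_\infty^{-1}F$, we may assume that $\hat F$ is the identity on $\{t\le0\}$.

For such maps let $A(F)\subset\R^n$ be the intersection of the support of $\hat F$ with $\{t=0\}$. It is a union of cones of a fan for $\hat F$. If $A(F)\subset\{0\}$, then $F$ has compact support and Corollary \ref{cor:compact} applies. So let $k=\dim A(F)\ge1$. We show how to lower $k$.

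Let $C\subset A(F)$ be a $k$-cone, and choose coordinates $(x,y)\in\R^k\times\R^{n-k}$ with $C\subset\{y=0\}$. The map $\hat F$ preserves $t$ and fixes $\{t\le0\}$. By \eqref{eq:normal}, near the relative interior of $C$ it agrees with the homogenization of a map
\[
\Phi(x,y)=(x+a(y),\,g(y)),\qquad\text{where }\hat g=\hat F_C .
\]
Nearby points $(x,y)$ with $y\ne0$ are not in $A(F)$. Hence $a$ and $g-\id$ vanish outside a compact set. The values of $\omega(\hat g)$ are values of $\omega(\hat F)$ on cones containing $C$, so they vanish. By Corollary \ref{cor:compact} and Proposition \ref{prop:iso}, $g$ is a product of compactly supported elementary maps. (If $k=n$, there is no $g$ and $a$ is constant.) So $\Phi$ is a product of elementary maps
\[
(x,y)\mapsto(x,y)+\phi_i(y)v_i,
\]
where $\phi_i$ vanishes outside a compact set and $v_i$ lies in $\R^k\times\{0\}$ or in $\{0\}\times\R^{n-k}$.

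Put $\lambda(x)=\eta\dist(x,\R^k\setminus C)$, and replace each $\phi_i(y)$ by
\[
\max\bigl(-\lambda(x),\ \min(\phi_i(y),\lambda(x))\bigr).
\]
For small $\eta$ the derivative of this function along $v_i$ exceeds $-1$ on every piece, so the new factors are elementary. Their product $U_C$ is tame and moves points by a bounded amount. It is supported within bounded distance of $C$, and it equals $\Phi$ where $\lambda(x)$ is large. Hence $\hat U_C$ is the identity on $\{t\le0\}$, we have $A(U_C)\subset C$, and $\hat U_C=\hat F$ near the relative interior of $C$. If $U$ is the product of the $U_C$ over all $k$-cones of $A(F)$, then $\dim A(U^{-1}F)<k$.
\end{proof}

If we allow all regular maps as factors, the conditions at infinity disappear.

\begin{theorem}\label{thm:clarke}
A map $F\in\cH_n$ is a finite composition of regular elements of $\cH_n$ if and only if $\omega(F)=0$.
\end{theorem}
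\begin{proof}
Necessity is Lemma \ref{lem:omega}(c) and (d). If $\omega(F)=0$, Propositions \ref{prop:reg} and \ref{prop:iso} write $F$ as a regular map followed by elementary maps, and these are regular too.
\end{proof}

Next we show that the obstructions do occur.

\begin{lemma}\label{lem:realize}
Let $n\ge5$. Select some $(n-5)$-cells $\sigma$ of a subdivision, orient them, and choose $\gamma_\sigma\in\Gamma$. There is $U\in\cH_n$ that is the identity outside the lenses of these cells and on the $(n-5)$-skeleton, such that $\omega(U,\sigma)=\gamma_\sigma$ and $\omega(U)$ vanishes elsewhere. If the subdivision is one for $F$, then $\omega(FU)=\omega(F)+\omega(U)$. If it is a fan and $n>5$, then $U$ can also be taken conical.
\end{lemma}
\begin{proof}
By (T4) there is a diffeomorphism of a shell in $\R^5$ that is the identity near the outer sphere and conical of class $\gamma_\sigma$ near the inner one. Extend it to $\R^5$ as in Lemma \ref{lem:regular}. A close piecewise affine approximation $g_\sigma\in\cH^c_5$ with $g_\sigma(0)=0$ is regular off $0$, and its cone at $0$ has class $\gamma_\sigma$. Let $U$ be the product of the maps $S_\sigma g_\sigma$. It is regular outside the selected cells, and $U_\sigma$ is the cone of $g_\sigma$ at $0$. The claims follow from Lemma \ref{lem:omega}.
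\end{proof}

\begin{corollary}\label{cor:dim}
\begin{enumerate}
\item For $n\le3$ every piecewise affine homeomorphism of $\R^n$ is tame. For $n\le4$ every element of $\cH_n$ is a composition of regular ones.
\item The map $F\mapsto\theta(\hat F)$ is a homomorphism of $\cH_4$ onto $\Gamma$, and its kernel consists of the tame elements.
\item Suppose that $\Gamma\ne0$, as proved in \cite{KPT}. Then $\cH^c_n$ contains wild maps for every $n\ge4$. For $n\ge5$ it contains maps that are not compositions of regular elements of $\cH_n$, and the tame subgroup has uncountable index.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first statement there are no cells of codimension five. For $n=4$ the only such cone for $\hat F$ is the origin, and surjectivity follows from (T1). This gives the second statement and the case $n=4$ of the third. For $n\ge5$ apply Lemma \ref{lem:realize} to a single $(n-5)$-simplex and a nonzero class. Different simplices give different values of $\omega$, hence different cosets.
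\end{proof}

\begin{remark}
If $F$ is wild, then so is $F\times\id_{\R^j}$, since its homogenization is $\hat F\times\id_{\R^j}$ up to the order of the coordinates. Every piecewise affine $G$ with $\|G-F\|$ small enough is wild as well, since $G\simeq F$. For tame maps our proofs give no bound on the number of factors.
\end{remark}

Although idle variables do not help, a single auxiliary variable that starts and ends at zero removes all obstructions.

\begin{theorem}\label{thm:extend}
For every piecewise affine homeomorphism $F$ of $\R^n$ there is a tame homeomorphism $T$ of $\R^{n+1}$ with $T(x,0)=(F(x),0)$ for all $x\in\R^n$.
\end{theorem}
\begin{proof}
We may assume $F\in\cH_n$ and $n\ge4$. Let $G=F\times\id_\R$, let $H=\R^n\times\{0\}$, and let $\hat H=H\times\R\subset\R^{n+2}$. We use subdivisions that contain $H$, respectively $\hat H$, as a subcomplex. The map $\hat G$ commutes with the translations normal to $\hat H$. As in Lemma \ref{lem:omega}(a), $\omega(\hat G)$ therefore vanishes on the cones in $\hat H$.

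We replace $G$ three times by a map $GU$, where $U$ fixes $H$ pointwise and $\omega(\hat U)$ vanishes on the cones in $\hat H$. By Lemma \ref{lem:omega}(c), this preserves both $G|_H$ and the vanishing of $\omega(\hat G)$ on $\hat H$.

First, the cones on which $\omega(G_\infty)$ is nonzero do not lie in $H$. So they have positive dimension and their lenses miss $H$. The conical form of Lemma \ref{lem:realize} gives $U$ with $\omega(G_\infty U)=0$. Here $\hat U=U\times\id$ and $(GU)_\infty=G_\infty U$. So we may assume $\omega(G_\infty)=0$.

Second, let $C$ be a horizontal cone with $\omega(\hat G,C)\ne0$. It has codimension four in $\R^{n+1}$, and it lies on one side of $H$ but not in $H$. For $v$ in its relative interior, $C+v$ has positive distance from $H$. Let $u=S_{C+v}\,g$ with a regular $g\in\cH_4^c$, and take $\eta$ so small that the support of $u$ also has positive distance from $H$. Then $\hat u$ is the identity on $\{t\le0\}$, and $A(u)\subset C$. The support of $\hat u$ meets $\hat H$ only in $\partial C$, which has codimension six. Far inside $C$ we have $u(x,y)=(x,\eta g(y/\eta))$, so $\hat u_C$ is linearly conjugate to $\hat g$. By (T1) we can choose $g$ so that $\omega(\hat u,C)=-\omega(\hat G,C)$. The product $U$ of these maps cancels all horizontal values and leaves $G_\infty$ unchanged.

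Third, the cells on which $\omega(G)$ is nonzero do not lie in $H$. Lemma \ref{lem:realize}, with bounded $\lambda_\sigma$, gives $U$ with $\omega(GU)=0$. This $U$ is supported within bounded distance of a polyhedral set of codimension five. So $\hat U$ is the identity on $\{t\le0\}$ and near generic points of every horizontal cone, and the other two parts of $\omega(\hat G)$ stay zero.

Now $\omega(\hat G)=0$, and $T=G$ is tame by Theorem \ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCH} E.~D. Bloch, R.~Connelly and D.~W. Henderson, The space of simplexwise linear homeomorphisms of a convex 2-disk, \emph{Topology} 23 (1984), 161--175.

\bibitem{Cairns} S.~S. Cairns, Isotopic deformations of geodesic complexes on the 2-sphere and on the plane, \emph{Ann. of Math.} 45 (1944), 207--217.

\bibitem{Cerf} J.~Cerf, La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le th\'eor\`eme de la pseudo-isotopie, \emph{Publ. Math. IH\'ES} 39 (1970), 5--173.

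\bibitem{Clarke} F.~H. Clarke, On the inverse function theorem, \emph{Pacific J. Math.} 64 (1976), 97--102.

\bibitem{GGH} D.~Gabai, D.~Gay and D.~Hartman, Pseudo-isotopy and diffeomorphisms of the 4-sphere I: loops of spheres, arXiv:2505.12088.

\bibitem{Hatcher} A.~E. Hatcher, A proof of the Smale conjecture, $\Diff(S^3)\simeq O(4)$, \emph{Ann. of Math.} 117 (1983), 553--607.

\bibitem{Hoffman} A.~J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{KPT} S.~Kang, J.~Park and M.~Taniguchi, Exotic diffeomorphisms and psc metrics on the 4-sphere, arXiv:2611.37808.

\bibitem{KM} M.~A. Kervaire and J.~W. Milnor, Groups of homotopy spheres I, \emph{Ann. of Math.} 77 (1963), 504--537.

\bibitem{Kuiper} N.~H. Kuiper, On the smoothings of triangulated and combinatorial manifolds, in \emph{Differential and Combinatorial Topology}, Princeton University Press, 1965, 3--22.

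\bibitem{LDJC} L.~Li, Y.~Duan, G.~Ji and Y.~Cai, Minimum width of leaky-ReLU neural networks for uniform universal approximation, \emph{Proc. ICML}, 2023.

\bibitem{Munkres60} J.~R. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, \emph{Ann. of Math.} 72 (1960), 521--554.

\bibitem{Munkres66} J.~R. Munkres, \emph{Elementary Differential Topology}, revised edition, Princeton University Press, 1966.

\bibitem{Radons} M.~Radons, A note on surjectivity of piecewise affine mappings, arXiv:1707.08786.

\bibitem{Scholtes} S.~Scholtes, \emph{Introduction to Piecewise Differentiable Equations}, Springer, 2012.

\bibitem{Smale59} S.~Smale, Diffeomorphisms of the 2-sphere, \emph{Proc. Amer. Math. Soc.} 10 (1959), 621--626.

\bibitem{Smale62} S.~Smale, On the structure of manifolds, \emph{Amer. J. Math.} 84 (1962), 387--399.

\bibitem{Starbird} M.~Starbird, Linear isotopies in $E^3$, \emph{Proc. Amer. Math. Soc.} 65 (1977), 342--346.

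\bibitem{Teshima} T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda and M.~Sugiyama, Coupling-based invertible neural networks are universal diffeomorphism approximators, \emph{Proc. NeurIPS}, 2020.

\bibitem{WangSun} S.~Wang and X.~Sun, Generalization of hinging hyperplanes, \emph{IEEE Trans. Inform. Theory} 51 (2005), 4425--4431.

\end{thebibliography}

\end{document}
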